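\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\rd}{\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Off-the-grid prediction and testing for unseparated Gaussian features:\\ no dense regime in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

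\begin{document}
\maketitle

\begin{abstract}
A linear combination of $s$ translates of a Gaussian feature on $\R^d$ is observed in white noise of known level $\varepsilon$. The real coefficients are unrestricted. The locations lie in a cube containing $p$ resolution cells and may be arbitrarily close to each other. We show that the minimax prediction risk is of order $\varepsilon^2s\log(e+p/s)$ in every fixed dimension. Our main result is that, for $d\ge3$ and for all $s$ and $p$, the squared minimax separation rate for signal detection is of order $\varepsilon^2s\log(e+p/s^2)$.

In the sparse linear model with $p$ orthogonal features, the detection rate stops growing at $s=\sqrt p$. Here it never stops: for $d\ge3$ and $s\ge p$, detecting the signal is as hard as estimating it, even if all the locations are known to lie in an arbitrarily small cube. For $d=2$ we obtain the same detection rate up to logarithmic factors, whereas for $d=1$ it fails by a power of $s$. For $d\ge2$ and a regular grid of $T$ observations with $p\lesssim T\lesssim p^2$, the squared rate is $\varepsilon^2(s\wedge\sqrt T)$ up to logarithmic factors. The lower bounds rest on an explicit rational curve along which colliding features imitate a branching random walk of wave packets.
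\end{abstract}

\noindent\textbf{MSC2020:} Primary 62G10, 62C20; secondary 62G08, 32W05.\\
\textbf{Keywords:} Goodness-of-fit testing, minimax separation rate, off-the-grid methods, signal detection, spikes deconvolution.

\section{Introduction}

A blurred image of point sources is a linear combination of translates of a single feature. Off-the-grid methods estimate or test such a signal without discretizing the locations. Their guarantees usually require the locations to be separated by a few widths of the feature. The active features are then almost orthogonal, and the rates resemble those of a sparse linear model with one variable per resolution cell.

Butucea, Delmas, Dutfoy and Hardy \cite{BDDH} developed this comparison for testing problems in dimension one. They bounded the minimax separation rate from above and observed that their bound agrees, up to a logarithm, with the known lower bound for high-dimensional linear regression. This leaves two questions. What is the minimax rate of the off-the-grid model itself? Does the analogy with the linear model survive when the locations are not separated?

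We study these questions for Gaussian features in any dimension. For prediction the analogy survives. For testing it breaks down in dimension two and higher: the dense regime of the linear model, in which testing is polynomially easier than estimation, disappears.

\subsection{Model}

We take the scale of the feature as the unit of length. Let $d\ge1$ and $L>0$, and set:
\[
\varphi_\theta(t)=\pi^{-d/4}e^{-|t-\theta|^2/2},\qquad \Theta=[0,L]^d,\qquad p=(1\vee L)^d.
\]
The number $p$ of resolution cells plays the role of $|\Theta_T|/\sigma_T$ in \cite{BDDH}. The signal belongs to the class:
\[
\cF_s=\Big\{\sum_{k=1}^s\beta_k\varphi_{\theta_k}\,:\ \beta_k\in\R,\ \theta_k\in\Theta\Big\},\qquad \cF_0=\{0\}.
\]
Nothing is assumed on the distances between the locations, nor on the signs or sizes of the coefficients. We observe:
\begin{equation}\label{eq:model}
y=f+\varepsilon w,
\end{equation}
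where $\varepsilon>0$ is known and $w$ is the standard white noise of $L^2(\lambda)$. Thus $\langle g,w\rangle$ is centered Gaussian with variance $\norm g^2$, where $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ refer to $L^2(\lambda)$. We consider two measures $\lambda$.
\begin{itemize}
\item In the \emph{continuous model}, $\lambda$ is the Lebesgue measure on $\R^d$.
\item In the \emph{discrete model}, $\lambda$ gives mass $\Delta^d$ to each of the $T$ points of $\Delta\Z^d\cap[-L,2L]^d$. The observations are $y(t)=f(t)+\varepsilon\Delta^{-d/2}G_t$, with independent standard Gaussian variables $G_t$. We always assume in this model that $1/L\le\Delta\le1$. Since $T\asymp(L/\Delta)^d$, this is the range $p\lesssim T\lesssim p^2$.
\end{itemize}
Throughout, $\alpha\in(0,1)$ is a prescribed risk. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $\alpha$.

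\subsection{Previous work}

Convex off-the-grid estimators were studied in \cite{DG,CFG}. Prediction bounds were obtained in \cite{TBR} for sinusoids and in \cite{BDDH0,BDDH} for general one-dimensional dictionaries, and certificates in several dimensions were built in \cite{PKP}. These prediction bounds and certificates need separation. For positive coefficients, recovery without separation is possible, see \cite{SRR,KR}. For signed sums of unseparated sinusoids in one variable, detection and denoising were studied in \cite{JN,HJNO}, and \cite{Ost} attains the rates of sparse vectors up to logarithmic factors in the sparse regime. A sharp detection boundary for separated sinusoids is given in \cite{CEL}.

For an $s$-sparse vector of $\R^p$, the squared detection rate is $\varepsilon^2s\log(e+p/s^2)$ if $s\le\sqrt p$. It is $\varepsilon^2\sqrt p$ in the \emph{dense regime} $s\ge\sqrt p$. We refer to \cite{Bar,CCT}, to \cite{ITV} for regression, and to \cite{APV} for general sets of alternatives. For $d=1$, $T$ observations and separated locations, the upper bound of \cite{BDDH} on the squared rate reads:
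\begin{equation}\label{eq:source}
\varepsilon^2\big(\sqrt T\wedge s\log(ep)\big).
\end{equation}
That paper covers more general features and noise processes than we do. We are not aware of earlier minimax testing rates for signed unseparated features in dimension $d\ge2$.

Several of our tools are borrowed. The upper bounds use H\"ormander's $\bar\partial$ estimate \cite{Hor} with a singular weight, in the manner of Bombieri \cite{Bom}. The weight is built from a Christoffel function, an object which is also central in \cite{Ost}. Our test combines a scan over connected sets, as in \cite{ACD}, with the thresholding level of \cite{CCT}. The lower bounds use the second moment method \cite{IS}. Priors carried by random paths with few intersections, whose efficiency depends on the dimension, appear in \cite{ACHZ}.

\subsection{Description of the results}

Consider the continuous model. The minimax prediction risk over $\cF_s$ is of order $\varepsilon^2s\log(e+p/s)$ for every $d$ (Theorem~\ref{th:pred}). Our main result, Theorem~\ref{th:main}, gives the minimax separation rate $\rho^\star$:
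\[
(\rho^\star)^2\asymp\varepsilon^2\,s\log(e+p/s^2)\qquad\text{for $d\ge3$, all $s\ge1$ and all $L>0$.}
\]
It holds for signal detection, and more generally for goodness-of-fit to any signal with at most $s/2$ features. For $d=2$ our two bounds differ by a factor $\log^{10}(e+s^2/p)$.

The case $L\le1$ of a single resolution cell shows what this means. The energy $\norm f^2/\varepsilon^2$ needed for detection is then bounded if the coefficients are positive, and it is $O(\sqrt s)$ for signed coefficients if $d=1$ (Proposition~\ref{prop:easy}). It is at least $cs/\log^{10}(es)$ if $d=2$. It is of order $s$, like the prediction risk, if $d\ge3$.

In the discrete model with $d\ge2$, the expression \eqref{eq:source} is the minimax rate without separation, up to logarithmic factors (Theorem~\ref{th:disc}). In particular its term $\sqrt T$ cannot be replaced by $\sqrt p$, although the image has only $p$ resolution cells.

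The main new ingredient is Lemma~\ref{lem:tree}. Colliding features with large coefficients of both signs can produce oscillating wave packets. A single packet of frequency $R$ requires of the order of $R^2$ features. We show that this cost can be shared. If $P$ packets are arranged along a suitable tree, then $O(P)$ features produce all of them simultaneously, at frequencies nearly as large as $\sqrt P$. A random tree of this kind is a set of dimension close to two in the phase space $\R^{2d}$. Two independent copies hardly meet when $2d>4$, and this makes the signal hard to detect.

\subsection{Roadmap of the paper}

Section~\ref{sec:phase} states two deterministic lemmas which describe $\cF_s$ in phase space. Section~\ref{sec:pred} gives the prediction bounds, including one for a polynomial-time estimator. Section~\ref{sec:test} gives the separation rates. The longer proofs are gathered in Section~\ref{sec:proofs}.

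\section{The signals in phase space}\label{sec:phase}

\subsection{Wave packets}

We write $z=x+\ri\xi\in\C^d$ and denote by $\rd z$ the Lebesgue measure on $\C^d=\R^{2d}$. The feature extends holomorphically in its location:
\[
\varphi_z(t)=\pi^{-d/4}e^{-\sum_j(t_j-z_j)^2/2}=e^{|\xi|^2/2}\psi_z(t),\qquad \psi_z(t)=\pi^{-d/4}e^{-|t-x|^2/2+\ri\xi\cdot(t-x)}.
\]
The wave packet $\psi_z$ has position $x$ and frequency $\xi$. We have $\overline{\psi_z}=\psi_{\bar z}$ and:
\begin{equation}\label{eq:overlap}
\Big|\int\psi_z\overline{\psi_{z'}}\,\rd t\Big|=e^{-|z-z'|^2/4}.
\end{equation}
For $0<\tau\le1$, let $\cH_\tau$ be the Hilbert space of entire functions that are square integrable for $\rd m_\tau=(\tau/2\pi)^de^{-\tau|\xi|^2}\rd z$. The Bargmann transform $\cB g(z)=\int g\varphi_z\,\rd t$ is unitary from $L^2(\R^d;\C)$ onto $\cH_1$, see \cite{Barg} (our normalization differs by a dilation and a non-vanishing entire factor).

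By \eqref{eq:overlap} and a dilation, the reproducing kernel of $\cH_\tau$ equals $e^{\tau|\xi|^2}$ on the diagonal. Moreover, if $k_{z_0}$ is the normalized kernel at $z_0$, then $|k_{z_0}|^2\rd m_\tau$ is the Gaussian law with mean $z_0$ and covariance $\tau^{-1}I_{2d}$. Since $|\xi|^2-|\xi-\xi_0|^2$ is the real part of an entire function, the mean value inequality gives for every entire $G$:
\begin{equation}\label{eq:mean}
|G(z_0)|^2e^{-\tau|\xi_0|^2}\le C\int_{|z-z_0|\le1}|G(z)|^2e^{-\tau|\xi|^2}\rd z.
\end{equation}

\subsection{Concentration on connected sets}

A \emph{cell} is a closed unit cube of $\R^{2d}$ with integer vertices. We identify a finite set $S$ of cells with its union, write $|S|$ for its cardinality, and define in the continuous model:
\[
\cE_S(g)=\int_S|\cB g|^2\,\rd m_1=\langle A_Sg,g\rangle.
\]
The symmetric operator $A_S$ on real $L^2(\R^d)$ satisfies $0\le A_S\le I$ and $\operatorname{tr}A_S\le|S|$. Hence $\cE_S(y)$ is a well-defined statistic.

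We view $\Theta$ as a subset of $\C^d$. Given a constant $C_0$, let $\cA_s$ be the family of sets $S$ of cells such that every cell is within distance $C_0\sqrt s$ of $\Theta$ and every connected component of $S$ meets $\Theta$. This family is finite, contains the empty set and is stable under unions.

\begin{lem}[Concentration]\label{lem:conc}
There exists $C_0=C_0(d)$ such that, in the continuous model, for all $s\ge1$ and $f\in\cF_s$, there is $S\in\cA_s$ with $|S|\le C_0s$ and $\cE_S(f)\ge\norm f^2/2$.
\end{lem}
The proof is in Section~\ref{sec:p-conc}. From now on $C_0$ is this constant.

\subsection{Trees of wave packets}

Let $d\ge2$ and $\gamma\in[2,d]$, and let $B$ be a large constant depending only on $d$. Let $J\ge2$ and let $N_1,\dots,N_J$ be powers of two with $Bk^3\le N_k\le4Bk^3$. We set $P_0=1$ and:
\begin{equation}\label{eq:param}
P_k=N_1\cdots N_k,\qquad R_k=(P_{k-1}/k^2)^{1/\gamma},\qquad \Omega_k=\{\omega\in\C:\ \omega^{N_k}=-1\}.
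\end{equation}
Then $R_1=1$ and $R_{k+1}/R_k\ge(N_k/4)^{1/\gamma}\ge30$. The set $\Omega_k$ is stable under conjugation and contains no real number.

The nodes of height $k$ of our tree are the words $v=(\omega_J,\dots,\omega_{k+1})$ with $\omega_j\in\Omega_j$. The children of such a node are the words $v\omega$, $\omega\in\Omega_k$. The root is the empty word, and the $P_J$ leaves have height $0$. We write $\bar v$ for the conjugate word.

A \emph{labelling} assigns to each node $v$ of height $k\ge1$ a vector $u_v\in\C^d$, with $|u_v|\le R_k$ and $u_{\bar v}=\overline{u_v}$. Given $X\in\R^d$, the position of the leaf $\ell=(\omega_J,\dots,\omega_1)$ is:
\begin{equation}\label{eq:zl}
z_\ell=X+\sum_{k=1}^J\bar\omega_k\,u_{v_k},
\end{equation}
where $v_k$ is the ancestor of $\ell$ of height $k$.

\begin{lem}[Synthesis of a tree]\label{lem:tree}
Let $B$ be large enough. Consider either model, a point $X$ in the interior of $\Theta$ and any labelling. There is a vector space $V$ of real functions on $\R^d$, contained in the closure of $\cF_{320P_J}$ in $L^2(\lambda)$, such that for every leaf $\ell$ the space $V+\ri V$ contains a function:
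\[
g_\ell=\psi_{\tilde z_\ell}+\int\psi_z\,\mu_\ell(\rd z),\qquad\text{with}\quad|\tilde z_\ell-z_\ell|\le1\quad\text{and}\quad\int e^{|z-\tilde z_\ell|^2/2}\,|\mu_\ell|(\rd z)\le\frac1{100}.
\]
Here $\mu_\ell$ is a complex measure on $\C^d$, and $g_\ell$ depends continuously on $X$ and on the labelling.
\end{lem}
The proof is in Section~\ref{sec:p-tree}. It only uses features located arbitrarily close to $X$.

\section{Prediction bounds}\label{sec:pred}

\begin{theorem}\label{th:pred}
In the continuous model, for all $d\ge1$, $s\ge1$ and $L>0$, we have:
\[
\inf_{\hat f}\sup_{f\in\cF_s}\E_f\norm{\hat f-f}^2\asymp\varepsilon^2\,s\log(e+p/s).
\]
\end{theorem}
The proof is in Sections~\ref{sec:p-upper} and~\ref{sec:p-sparse}. It uses a minimum distance estimator, for which we claim no computational efficiency.

In the discrete model, a weighted form of low-rank Hankel denoising \cite{Cad} gives a comparable bound with one singular value decomposition and without knowledge of $s$. For $u,v\in\Z^d$ with $\Delta u,\Delta v\in[-L/2,L]^d$, set:
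\[
(\mathsf Hg)_{uv}=\Delta^d\,g(\Delta u+\Delta v)\,e^{-\Delta^2|u-v|^2/2}.
\]
Let $\kappa^2=2\cdot3^d\varepsilon^2\log(2T/\alpha)$. Let $\hat M$ be obtained from $\mathsf Hy$ by keeping the singular values larger than $2\kappa$. Let $\tilde f$ minimize the Frobenius norm $\norm{\mathsf Hg-\hat M}_F$ over all functions $g$ on the grid.

\begin{prop}\label{prop:svd}
In the discrete model, let $D=[-L+1,2L-1]^d$. For all $s\ge1$ and $f\in\cF_s$, with probability at least $1-\alpha$, we have $\norm{(\tilde f-f)\mathbf 1_D}^2\le C\varepsilon^2s\log T$.
\end{prop}

\begin{proof}
By the parallelogram identity, $(\mathsf H\varphi_\theta)_{uv}$ is proportional to $e^{-|\Delta u-\theta/2|^2}e^{-|\Delta v-\theta/2|^2}$. So $\mathsf Hf$ has rank at most $s$. Write $\mathsf Hw=\sum_tG_tH_t$. The matrix $\sum_tH_t^2$ is diagonal with entries $\Delta^d\sum_ve^{-\Delta^2|u-v|^2}\le3^d$. The tail bound for matrix Gaussian series \cite[Theorem~4.1]{Tro} gives $\P(\varepsilon\norm{\mathsf Hw}_{\rm op}>\kappa)\le2Te^{-\kappa^2/(2\cdot3^d\varepsilon^2)}=\alpha$.

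Outside this event, $\hat M$ has rank at most $s$ and $\norm{\hat M-\mathsf Hf}_{\rm op}\le3\kappa$. As $\mathsf H\tilde f$ is the projection of $\hat M$ on the range of $\mathsf H$, we get $\norm{\mathsf H(\tilde f-f)}_F^2\le18s\kappa^2$. Finally, every grid point of $D$ equals $\Delta u+\Delta v$ for at least $(2\Delta)^{-d}$ pairs with $\Delta|u-v|_\infty\le1$. Therefore $\norm{\mathsf Hg}_F^2\ge(2e)^{-d}\norm{g\mathbf 1_D}^2$ for all $g$.
\end{proof}

\section{Goodness-of-fit and signal detection}\label{sec:test}

\subsection{Test problem}

Given $s\ge1$ and a known signal $f^0\in\cF_{\lfloor s/2\rfloor}$, we test:
\[
H_0:\ f=f^0\qquad\text{against}\qquad H_1(\rho):\ f\in\cF_s,\quad\norm{f-f^0}\ge\rho.
\]
Signal detection is the case $f^0=0$. The risk of a test $\Psi$ and the minimax separation rate are:
\[
\mathcal R_\rho(\Psi)=\E_{f^0}[\Psi]+\sup_{f\in H_1(\rho)}\E_f[1-\Psi],\qquad \rho^\star=\inf\big\{\rho>0:\ \inf_\Psi\mathcal R_\rho(\Psi)\le\alpha\big\}.
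\]

\subsection{Main results}

\begin{theorem}\label{th:main}
Consider the continuous model, with $s\ge1$, $L>0$ and $f^0\in\cF_{\lfloor s/2\rfloor}$.
\begin{enumerate}
\item[(i)] For every $d\ge1$, we have $(\rho^\star)^2\le C\varepsilon^2s\log(e+p/s^2)$.
\item[(ii)] If $d\ge3$, or if $s\le\sqrt p$, we have $(\rho^\star)^2\ge c\,\varepsilon^2s\log(e+p/s^2)$.
\item[(iii)] If $d=2$ and $s>\sqrt p$, we have $(\rho^\star)^2\ge c\,\varepsilon^2s/\log^{10}(e+s^2/p)$.
\end{enumerate}
\end{theorem}

For signal detection, the upper bound is attained by rejecting for large values of $Z_\kappa(y/\varepsilon)$, where $\kappa\asymp\log(e+p/s^2)$ and:
\begin{equation}\label{eq:Z}
Z_\kappa(g)=\max_{S\in\cA_s}\big(\cE_S(g)-\kappa|S|\big).
\end{equation}

\begin{theorem}\label{th:disc}
Consider the discrete model (so that $1/L\le\Delta\le1$), with $d\ge2$, $s\ge1$ and $f^0\in\cF_{\lfloor s/2\rfloor}$. Then:
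\[
c\,\varepsilon^2\,\frac{\sqrt T\wedge s}{\log^{10}T}\le(\rho^\star)^2\le C\varepsilon^2\big(\sqrt T\wedge s\log T\big).
\]
\end{theorem}

The upper bounds are proved in Section~\ref{sec:p-upper}, and the lower bounds in Sections~\ref{sec:p-sparse} and~\ref{sec:p-lower}.

\subsection{The roles of the dimension, the signs and the separation}

The next result shows that each of these three ingredients matters.

\begin{prop}\label{prop:easy}
Consider signal detection in the continuous model.
\begin{enumerate}
\item[(i)] If $d=1$, then $(\rho^\star)^2\le C\varepsilon^2(s+p\sqrt s)^{1/2}$.
\item[(ii)] Let $d\ge1$. Restrict the alternative either to non-negative coefficients, or to locations whose mutual distances exceed a large enough constant. Then $(\rho^\star)^2\le C\varepsilon^2\sqrt p$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\varepsilon=1$. For a fixed set $S$, the statistic $\cE_S(y)-\operatorname{tr}A_S$ has mean $\cE_S(f)$ and variance at most $2|S|+4\norm f^2$. So if $\cE_S(f)\ge c\norm f^2$ on the alternative, Chebyshev's inequality gives $(\rho^\star)^2\le C\sqrt{|S|}$. For (i), use Lemma~\ref{lem:conc} and take all the cells within distance $C_0\sqrt s$ of $\Theta$.

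For (ii), take the $O(p)$ cells within distance $2$ of $\Theta$. If the coefficients are non-negative and $\Theta'$ is the unit neighborhood of $\Theta$ in $\R^d$, then \eqref{eq:mean} gives:
\[
C\cE_S(f)\ge\int_{\Theta'}\Big(\sum_k\beta_ke^{-|x-\theta_k|^2/4}\Big)^2\rd x\ge c\sum_{k,l}\beta_k\beta_le^{-|\theta_k-\theta_l|^2/8}\ge c\norm f^2.
\]
If the locations are separated, their Gram matrix $\mathsf G$ is at least $I/2$. Then \eqref{eq:mean} gives $C\cE_S(f)\ge\sum_k|\cB f(\theta_k)|^2=|\mathsf G\beta|^2\ge\norm f^2/2$.
\end{proof}

\begin{remark}[On the scope of the results]
The least favorable signals are limits of colliding features with unbounded coefficients. Our lower bounds for $s>\sqrt p$ therefore do not cover classes with a bound on the coefficients. We do not determine the exact order of $\rho^\star$ for $d=2$ and $s\gg\sqrt p$, and the exponent $10$ has not been optimized.
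\end{remark}

\section{Technical proofs}\label{sec:proofs}

By homogeneity we take $\varepsilon=1$. We have $\cF_{\lceil s/2\rceil}\subset\cF_s-f^0\subset\cF_{2s}$, and all our rates change by a bounded factor when $s$ is halved or doubled. Hence it suffices to treat $f^0=0$.

\subsection{Proof of Lemma~\ref{lem:conc}}\label{sec:p-conc}

Let $\cQ$ be the set of locations of $f$ and let $F=\cB f$. Since $\cB\varphi_\theta$ is the reproducing kernel of $\cH_1$ at $\theta$, the function $F$ is orthogonal to every element of $\cH_1$ that vanishes on $\cQ$.

Let $\tau=1/(2d)$ and let $\mathcal I$ be the subspace of $\cH_\tau$ of functions vanishing on $\cQ$. Let $(e_j)$ be an orthonormal basis of $\mathcal I^\perp$, which has dimension at most $s$. Set:
\[
\eta(z)=e^{-\tau|\xi|^2}\sum_j|e_j(z)|^2.
\]
Then $\int\eta\,\rd z\le Cs$ and:
\begin{equation}\label{eq:eta}
e^{\tau|\xi|^2}(1-\eta(z))=\sup\big\{|G(z)|^2:\ G\in\mathcal I,\ \norm G_{\cH_\tau}\le1\big\}.
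\end{equation}
So $U_0=\tau|\xi|^2+\log(1-\eta)$ is plurisubharmonic. The smooth non-negative function $1-\eta$ vanishes at each $\theta\in\cQ$, and is thus $O(|z-\theta|^2)$ there.

Let $E$ be the union of the connected components of $\{\eta>1/2\}$ that meet $\cQ$, and let $O$ be the union of the other components. Let $E^A$ be the open $A$-neighborhood of $E$, where $A=A(d)$ is chosen below. We take for $S$ the set of cells that meet $E^A$. Every component of $S$ meets $\cQ\subset\Theta$.

\medskip\noindent\textbf{Size of $S$.} By \eqref{eq:mean}, the integral of $\eta$ over a unit ball centered in $E$ is at least $c$. Each cell of $S$ is within distance $A$ of such a center, and the corresponding balls have bounded overlap. Hence $|S|\le Cs$.

\medskip\noindent\textbf{Distance to $\Theta$.} Let $z_0$ be at distance at least $r$ from $\cQ$. For $\theta\in\cQ$, choose a complex affine function $l_\theta$ with $l_\theta(\theta)=-1$ and $|l_\theta(z)|\le|z-z_0|/r$. The function $G=k_{z_0}\prod_{\theta\in\cQ}(1+l_\theta)e^{-l_\theta}$ vanishes on $\cQ$, and $|G(z_0)|^2=e^{\tau|\xi_0|^2}$. As $|(1+l)e^{-l}|^2\le e^{|l|^2}$, we have for $r\ge C\sqrt s$:
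\[
\norm G_{\cH_\tau}^2\le\int e^{s|z-z_0|^2/r^2}|k_{z_0}|^2\,\rd m_\tau\le2.
\]
Then \eqref{eq:eta} gives $\eta(z_0)\le1/2$. So $E$ is within distance $C\sqrt s$ of $\Theta$, and $S\in\cA_s$ if $C_0$ is large enough.

\medskip\noindent\textbf{Energy outside $S$.} Set $U=\tau|\xi|^2-\log2$ on $O$ and $U=U_0$ elsewhere. On $O$, the function $U$ is the maximum of the plurisubharmonic functions $U_0$ and $\tau|\xi|^2-\log2$, which agree on $\partial O$. Hence $U$ is plurisubharmonic. The weight $\phi=d\,U+|\xi|^2/2$ has the following properties:
\begin{itemize}
\item $\phi-|z|^2/4$ is plurisubharmonic;
\item $\phi\le|\xi|^2$ everywhere, and $\phi\ge|\xi|^2-d\log2$ outside $E$;
\item $e^{-\phi}$ is not integrable near any $\theta\in\cQ$, as it dominates a multiple of $|z-\theta|^{-2d}$.
\end{itemize}
By the first property, H\"ormander's theorem \cite[Theorem~2.2.1$'$]{Hor} applies. It states that for every $\bar\partial$-closed $(0,1)$-form $g$ with $\int|g|^2e^{-\phi}<\infty$, the equation $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\phi}\le C\int|g|^2e^{-\phi}$, where $C$ is absolute.

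Take $\chi=1\wedge(\operatorname{dist}(\cdot,E)/A)$ and $g=\bar\partial(\chi F)=F\bar\partial\chi$. This form vanishes on $E$ and $|g|\le|F|/A$. By the second property, $\norm v_{L^2(m_1)}\le C\norm f/A$, with $C$ independent of $A$. The function $\chi F-v$ belongs to $\cH_1$. It equals $-v$ on the neighborhood $E$ of $\cQ$, so it vanishes on $\cQ$ by the third property. It is therefore orthogonal to $F$, and:
\[
\int\chi|F|^2\,\rd m_1=\int v\bar F\,\rd m_1\le\frac CA\norm f^2.
\]
Since $\chi=1$ outside $S$, the choice $A=2C$ ends the proof.\qed

\subsection{Proofs of the upper bounds}\label{sec:p-upper}

\textbf{The scan of the noise.} The eigenvalues of $A_S$ lie in $[0,1]$ and their sum is at most $|S|$, so $\E e^{\cE_S(w)/4}\le e^{|S|/2}$. At most $Cp$ cells meet $\Theta$. A given cell belongs to at most $C^n$ connected sets of $n$ cells, as one sees by walking around a spanning tree. We split $S$ into its components in \eqref{eq:Z} and use $x_+\le4e^{x/4}$. For some $\kappa_0=\kappa_0(d)$ and all $\kappa\ge\kappa_0$, we get:
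\begin{equation}\label{eq:null}
\E Z_\kappa(w)\le Cp\sum_{n\ge1}C^ne^{n/2-\kappa n/4}\le Cp\,e^{-\kappa/4}.
\end{equation}
This bound does not depend on $s$.

\medskip\noindent\textbf{Upper bound in Theorem~\ref{th:pred}.} Let $\mathsf N(g)$ be the maximum of $\cE_S(g)^{1/2}$ over $S\in\cA_{2s}$ with $|S|\le2C_0s$. This is a seminorm bounded by $\norm g$. Let $\hat f$ minimize $\mathsf N(y-\cdot)$ over $\cF_s$ up to an error $1$; it can be chosen measurably in a countable dense subset. Lemma~\ref{lem:conc} applied to $\hat f-f\in\cF_{2s}$ gives:
\[
\norm{\hat f-f}^2\le2\mathsf N(\hat f-f)^2\le2(2\mathsf N(w)+1)^2.
\]
By \eqref{eq:null} for $\cA_{2s}$, we have $\E\mathsf N(w)^2\le Cpe^{-\kappa/4}+2C_0\kappa s$. Take $\kappa=\kappa_0+4\log(e+p/s)$.

\medskip\noindent\textbf{Proof of Theorem~\ref{th:main}~(i).} Let $\kappa=4\kappa_0+16\log(e+p/s^2)$ and $f\in\cF_s$. Let $S_f$ be given by Lemma~\ref{lem:conc}, let $S_w$ attain the maximum in $Z_\kappa(w)$, and let $S=S_f\cup S_w\in\cA_s$. Then:
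\[
\frac{Z_\kappa(f+w)+Z_\kappa(f-w)}2\ge\cE_S(f)+\cE_S(w)-\kappa|S|\ge\frac{\norm f^2}2+Z_\kappa(w)-C_0\kappa s.
\]
As $w$ is symmetric, we deduce:
\begin{equation}\label{eq:shift}
\E_fZ_\kappa(y)\ge\E Z_\kappa(w)+\norm f^2/2-C_0\kappa s.
\end{equation}

The statistic $Z_\kappa(y)$ is a maximum of finitely many quadratic functionals. Its gradient is $2A_{S_y}y$, where $S_y$ attains the maximum. Since $\cE_{S_y}(y)\ge\kappa|S_y|$, we have:
\[
\norm{A_{S_y}y}^2\le\cE_{S_y}(y)\le2Z_{\kappa/2}(y)\le4\norm f^2+4Z_{\kappa/4}(w).
\]
The Gaussian Poincar\'e inequality and \eqref{eq:null} give $\Var_fZ_\kappa(y)\le16\norm f^2+C_1s^2$, with $C_1=C_1(d)$.

We reject $H_0$ when $Z_\kappa(y)>\E Z_\kappa(w)+s\sqrt{2C_1/\alpha}$. By Chebyshev's inequality, the type~I error is at most $\alpha/2$. If $\norm f^2\ge C\kappa s$ with $C$ large, then by \eqref{eq:shift} the mean exceeds the threshold by at least $\norm f^2/4$. The type~II error is then at most $16(16\norm f^2+C_1s^2)/\norm f^4\le\alpha/2$.

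\medskip\noindent\textbf{Upper bound in Theorem~\ref{th:disc}.} The test based on $\norm y^2-T$ gives $(\rho^\star)^2\le C\sqrt T$, as in \cite{BDDH}. For the other bound we may assume $s\le T$. Let $\Delta j_0$ be the lowest corner of the grid. Then:
\[
f_j:=f(\Delta j)=e^{-|\Delta j|^2/2}\sum_{k=1}^sb_k\,x_k^{\,j-j_0},\qquad\text{with } b_k\in\R,\quad x_k=(e^{\Delta\theta_{k,i}})_{i\le d}.
\]
So $f_j$ is a polynomial of degree at most $T$ in $s(d+1)$ real variables.

By \cite{War,PR}, $m$ polynomials of degree at most $D$ in $n\le m$ variables have at most $(CDm/n)^n$ sign patterns in $\{-,0,+\}^m$. Apply this to the polynomials $f_j$ and $T^2f_j^2-r\sum_if_i^2$, for all $j$ and $r=0,\dots,T^2$. There are at most $T^{Cs}$ patterns. If two non-zero signals share a pattern, the corresponding unit vectors of $\R^T$ differ by at most $1/T$ in each coordinate, so their scalar product is at least $1/2$.

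Hence there are at most $T^{Cs}$ unit vectors $h$ of $L^2(\lambda)$ such that $\max_h\langle f,h\rangle\ge\norm f/2$ on $\cF_s$. The test based on $\max_h\langle y,h\rangle$ and a union bound give $(\rho^\star)^2\le Cs\log T$.\qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{sec:p-tree}

We construct a real rational curve $\Gamma$ which passes through $X$ and near every $z_\ell$. The space $V$ is spanned by the first derivatives of the feature along this curve. By translating all the functions we may take $X=0$.

\medskip\noindent\textbf{Step 1: parameters.} Set $n_0=0$, $R_0=0$ and, for $1\le k\le J$:
\begin{gather*}
\delta_k=P_k^{-2},\qquad K_k=\log_2(4/\delta_k),\qquad m_k=\lceil70R_k^2\rceil,\\
M_k=K_kn_{k-1},\qquad n_k=M_k+(N_k-1)m_k+N_kn_{k-1}.
\end{gather*}
Apart from $\delta_k$, these are integers. Since $K_k\le2+2k\log_2(4Bk^3)$, we have $\sum_kK_k/N_k\le1$ for $B$ large. Moreover $m_k\le71R_k^\gamma=71P_{k-1}/k^2$. Thus:
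\[
\frac{n_k}{P_k}\le\Big(1+\frac{K_k}{N_k}\Big)\frac{n_{k-1}}{P_{k-1}}+\frac{71}{k^2}.
\]
As $71e\pi^2/6<320$ and $\sum_{k\ge1}1/P_k\le2/B$, we get for $B$ large:
\begin{equation}\label{eq:nk}
n_k\le320P_k\qquad\text{and}\qquad6\sum_k\delta_kn_k\le\log2.
\end{equation}

\medskip\noindent\textbf{Step 2: the curve.} For $\omega\in\Omega_k$, define the polynomials:
\[
\Phi_k(\zeta)=\frac{1+\zeta^{N_k}}{\delta_k},\qquad\Lambda_{k,\omega}(\zeta)=\frac1{N_k}\sum_{r=0}^{N_k-1}(\zeta/\omega)^r=\frac{1+\zeta^{N_k}}{N_k(1-\zeta/\omega)}.
\]
The $\Lambda_{k,\omega}$ are the Lagrange polynomials of $\Omega_k$, and they sum to $1$. Set $\Gamma_\ell=0$ for a leaf $\ell$. For a node $v$ of height $k\ge1$, define the $\C^d$-valued rational function:
\[
\Gamma_v(\zeta)=\frac{u_v}\zeta+\sum_{\omega\in\Omega_k}\Lambda_{k,\omega}(\zeta)\,\Gamma_{v\omega}(\Phi_k(\zeta)).
\]
Let $\Gamma$ be the function attached to the root. By induction $\Gamma_{\bar v}(\bar\zeta)=\overline{\Gamma_v(\zeta)}$, so $\Gamma$ is real on the real axis.

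Let $D_0$ be the Riemann sphere and $D_k=\{\zeta:\ |\zeta|\ge1/2,\ \Phi_k(\zeta)\in D_{k-1}\}$. These are compact subsets of the sphere containing $\infty$. We claim that for $v$ of height $k\ge1$:
\begin{equation}\label{eq:Gbound}
|\Gamma_v(\zeta)|\le2R_k/|\zeta|\le4R_k\qquad\text{on }D_k.
\end{equation}
This is clear for $k=1$. Let $k\ge2$ and $\zeta\in D_k$, so that $|\Phi_k(\zeta)|\ge1/2$. Dropping the index $k$, consider:
\[
\Sigma=\sum_\omega\frac{|\Lambda_\omega(\zeta)|}{|\Phi(\zeta)|}=\frac\delta N\sum_\omega\frac1{|\zeta-\omega|}.
\]
If $|\zeta|\ge2$, then $\Sigma\le2\delta/|\zeta|$. Suppose $|\zeta|\le2$. All the roots except the nearest one are at distance at least $\sin(\pi/N)\ge2/N$ from $\zeta$, and they contribute at most $\delta N/2\le1/2$. For the nearest root $\omega$, either $|\zeta-\omega|>1/N$, or $\delta/2\le|\zeta^N-\omega^N|\le eN|\zeta-\omega|$. In both cases it contributes at most $2e$. So $\Sigma\le12/|\zeta|$ on $D_k$. By induction $|\Gamma_v(\zeta)|\le(R_k+24R_{k-1})/|\zeta|$, which proves \eqref{eq:Gbound}. In particular $\Gamma$ is holomorphic near $D_J$ and $\Gamma(\infty)=0$.

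Let $V$ be the real span of the Taylor coefficients of order less than $n_J$ of $x\mapsto\varphi_{\Gamma(1/x)}$ at $x=0$. These coefficients are limits in $L^2(\lambda)$, as $h\to0$, of divided differences at the real nodes $0,h,\dots,(n_J-1)h$. So every element of $V$ is a limit of linear combinations of $n_J\le320P_J$ features with real locations tending to $X$.

\medskip\noindent\textbf{Step 3: behavior near the roots.} Suppose that $|\Phi_k(\zeta)|\le2$, and let $\omega\in\Omega_k$ be the root nearest to $\zeta$. From $|1+\zeta^{N_k}|\le2\delta_k$ we obtain successively:
\begin{equation}\label{eq:near}
|\Lambda_{k,\omega'}(\zeta)|\le\delta_k\ \text{ for }\omega'\ne\omega,\qquad|\Lambda_{k,\omega}(\zeta)-1|\le N_k\delta_k,\qquad|\zeta-\omega|\le4\delta_k/N_k.
\end{equation}
In particular $1/2<|\zeta|<2$. If moreover $\zeta\in D_k$ and $v$ has height $k$, then \eqref{eq:Gbound} and \eqref{eq:near} give:
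\begin{equation}\label{eq:step}
\big|\Gamma_v(\zeta)-\bar\omega u_v-\Gamma_{v\omega}(\Phi_k(\zeta))\big|\le\frac{8\delta_kR_k}{N_k}+8N_k\delta_kR_{k-1}\le N_k\delta_kR_k\le\frac1{P_k}.
\end{equation}

For a point $\zeta$, write $\zeta_J=\zeta$ and $\zeta_{k-1}=\Phi_k(\zeta_k)$. Fix from now on a leaf $\ell=(\omega_J,\dots,\omega_1)$. Set $a_0=0$ and $a_k=\omega_k(1-\delta_ka_{k-1})^{1/N_k}$, with the principal root. Then $\Phi_k(a_k)=a_{k-1}$, the root nearest to $a_k$ is $\omega_k$, and $1/2<|a_k|<2$ for $k\ge1$. So $a=a_J$ belongs to $D_J$. We set $\tilde z_\ell=\Gamma(a)$. Summing \eqref{eq:step} gives $|\tilde z_\ell-z_\ell|\le1$.

\medskip\noindent\textbf{Step 4: a polynomial that selects the leaf.} Set $W_0=1$ and:
\[
W_k(\zeta)=\zeta^{M_k}\Lambda_{k,\omega_k}(\zeta)^{m_k}\,W_{k-1}(\Phi_k(\zeta)).
\]
Then $W_k$ has degree $n_k$. We show that $W=W_J$ satisfies:
\begin{equation}\label{eq:key}
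\frac{|W(\zeta)|}{|W(a)|}\le\frac1{100}\,e^{-|\Gamma(\zeta)-\tilde z_\ell|^2}\qquad\text{for all }\zeta\in\partial D_J.
\end{equation}

First, we have $|W_k(\zeta)|\le(2(1\vee|\zeta|))^{n_k}$ on $\C$. Indeed, assume this for $k-1$. Since $1\vee|\Phi_k(\zeta)|\le(2/\delta_k)(1\vee|\zeta|)^{N_k}$ and $(4/\delta_k)^{n_{k-1}}=2^{M_k}$, we get:
\[
|W_k(\zeta)|\le|2\zeta|^{M_k}\,|\Lambda_{k,\omega_k}(\zeta)|^{m_k}\,(1\vee|\zeta|)^{N_kn_{k-1}}.
\]
The bound for $k$ follows, as $|\Lambda_{k,\omega_k}(\zeta)|\le(1\vee|\zeta|)^{N_k-1}$. On the circle $|\zeta|=1/2$ we have $|\Lambda_{k,\omega_k}|\le2/N_k\le1/e$, so the same display gives:
\begin{equation}\label{eq:circle}
|W_k(\zeta)|\le e^{-m_k}\qquad\text{if }|\zeta|=1/2.
\end{equation}

Now let $\zeta\in\partial D_J$. Then $|\zeta_j|=1/2$ for some $j\in\{1,\dots,J\}$. By upward induction, \eqref{eq:near} applies to $\zeta_k$ for all $k>j$. Let $i$ be the largest $k>j$ such that the root nearest to $\zeta_k$ is not $\omega_k$, and let $i=j$ if there is no such $k$. We use \eqref{eq:step} for $k>i$ and \eqref{eq:Gbound} at height $i$, and obtain:
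\begin{equation}\label{eq:dist}
|\Gamma(\zeta)-\tilde z_\ell|\le4R_i+\sum_{k\le i}R_k+2\le8R_i.
\end{equation}

We have $W(\zeta)=W_j(\zeta_j)\prod_{k>j}\zeta_k^{M_k}\Lambda_{k,\omega_k}(\zeta_k)^{m_k}$. By \eqref{eq:near}, the factor of index $k>j$ has modulus at most:
\[
(1+4\delta_k/N_k)^{M_k}(1+N_k\delta_k)^{m_k}\le e^{2\delta_kn_k}.
\]
If $i>j$, the factor of index $i$ is at most $e^{2\delta_in_i}e^{-m_i}$, because $|\Lambda_{i,\omega_i}(\zeta_i)|\le\delta_i\le1/e$. Together with \eqref{eq:circle}, this gives in all cases $|W(\zeta)|\le\exp(-m_i+2\sum_k\delta_kn_k)$. In the same way, \eqref{eq:near} gives $|W(a)|\ge\exp(-4\sum_k\delta_kn_k)$. By \eqref{eq:nk}, the ratio is at most $2e^{-70R_i^2}\le2e^{-6}e^{-64R_i^2}$. With \eqref{eq:dist}, this proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 5: conclusion.} By the maximum principle, $|G(a)|\le\max_{\partial D_J}|G|$ for every $G$ holomorphic near $D_J$. The Hahn--Banach and Riesz theorems give a measure $\nu$ on $\partial D_J$, of total variation at most $1$, with $G(a)=\int G\,\rd\nu$ for all such $G$. Neither $\nu$ nor $W$ depends on the labelling.

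Let $\xi_0=\operatorname{Im}\tilde z_\ell$ and consider the holomorphic family:
\[
\tilde\varphi_z=e^{\ri\xi_0\cdot(z-\tilde z_\ell)-|\xi_0|^2/2}\varphi_z=\sigma(z)\psi_z,\qquad\text{where }\sigma(\tilde z_\ell)=1,\quad|\sigma(z)|=e^{|\xi-\xi_0|^2/2}.
\]
By the Leibniz rule, the Taylor coefficients $c_r$, $r<n_J$, of $x\mapsto\tilde\varphi_{\Gamma(1/x)}$ at $0$ belong to $V+\ri V$. For each $t\in\R^d$, the function:
\[
G(\zeta)=\frac{W(\zeta)}{W(a)}\Big(\tilde\varphi_{\Gamma(\zeta)}(t)-\sum_{r<n_J}c_r(t)\zeta^{-r}\Big)
\]
is holomorphic near $D_J$. This includes the point $\infty$, because $W$ has degree $n_J$. The identity $G(a)=\int G\,\rd\nu$ shows that:
\[
g_\ell:=\psi_{\tilde z_\ell}-\int\frac{W(\zeta)}{W(a)}\,\sigma(\Gamma(\zeta))\,\psi_{\Gamma(\zeta)}\,\nu(\rd\zeta)
\]
is a linear combination of the $c_r$. Let $\mu_\ell$ be the image of the measure $-(W/W(a))\,(\sigma\circ\Gamma)\,\nu$ under $\Gamma$. The required bound on $\mu_\ell$ follows from \eqref{eq:key}, and the continuity of $g_\ell$ is clear from its formula.\qed

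\subsection{Lower bounds inherited from the linear model}\label{sec:p-sparse}

We recall the second moment bound \cite{IS}. Let $f$ and $f'$ be independent draws from a prior on $\cF_s$. Then every test satisfies:
\begin{equation}\label{eq:second}
\mathcal R_\rho(\Psi)\ge1-\tfrac12\big(\E e^{\langle f,f'\rangle}-1\big)^{1/2}-\P(\norm f\le\rho).
\end{equation}
This remains true for a prior on the closure of $\cF_s$, because $f\mapsto\E_f[\Psi]$ is continuous on $L^2(\lambda)$.

In either model, $\norm{\varphi_\theta}\asymp1$ and $\langle\varphi_\theta,\varphi_{\theta'}\rangle\le Ce^{-|\theta-\theta'|^2/4}$ on $\Theta$. A lattice with a large enough constant step thus provides $n\asymp p$ points $\theta_1,\dots,\theta_n$ of $\Theta$ whose Gram matrix lies between $cI$ and $C_2I$, with $C_2=C_2(d)$. The map $\beta\mapsto f_\beta=C_2^{-1/2}\sum_j\beta_j\varphi_{\theta_j}$ is a contraction, and $\norm{f_\beta}\ge c|\beta|$. So $f_\beta+w$ can be simulated from an observation $\mathcal N(\beta,I_n)$, by applying this map and adding independent noise. Lower bounds for sparse vectors therefore transfer to our models.

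If $s\le n$, the minimax estimation risk for $s$-sparse vectors is at least $cs\log(en/s)$, see \cite{BM}. If $s>n$, we use that in the continuous model $\cF_s$ contains a linear space of dimension $s$, on which the minimax risk is $s$. This proves the lower bound in Theorem~\ref{th:pred}.

For detection we repeat the classical computation, see \cite{Bar}. Let $r=s\wedge\lfloor\sqrt n\rfloor$ and form $r$ blocks of $b=\lfloor n/r\rfloor$ coordinates. In each block, put the value $\pm h$, with a random sign, at a uniformly chosen coordinate. Take $h^2=\log(1+cn/r^2)$. The second moment is $(1+(\cosh h^2-1)/b)^r\le e^{2c}$. For $c$ small, we obtain in both models:
\begin{equation}\label{eq:sparse}
(\rho^\star)^2\ge c\,s'\log(e+p/s'^2),\qquad s'=s\wedge\sqrt p.
\end{equation}
This proves Theorem~\ref{th:main}~(ii) when $s\le\sqrt p$.

\subsection{Lower bounds beyond the linear model}\label{sec:p-lower}

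\begin{prop}\label{prop:lower}
Consider signal detection with $\varepsilon=1$.
\begin{enumerate}
\item[(a)] If $d\ge3$, then $(\rho^\star)^2\ge cs$ in the continuous model.
\item[(b)] Let $d\ge2$ and $Y>0$. In the discrete model, assume also that $Y\le(6\Delta)^{-d}$. Then, in either model, $(\rho^\star)^2\ge c\,(s\wedge\sqrt{pY})/\log^{10}(e+Y)$.
\end{enumerate}
\end{prop}

Part (a) completes Theorem~\ref{th:main}~(ii). Part (b) gives Theorem~\ref{th:main}~(iii) with $Y=s^2/p$, and the lower bound of Theorem~\ref{th:disc} with $Y=(6\Delta)^{-d}$.

\begin{proof}
\textbf{Step 1: parameters.} In case (a), let $\gamma=2$ and $\bar P=s/320$. In case (b), let $\gamma=d$ and $\bar P=(s/320)\wedge Y$. If $\bar P$ is below any given constant, the claim follows from \eqref{eq:sparse}. So we assume that $\bar P$ is large, and we let $P$ be the largest power of two not exceeding it.

We can write $P=P_J$ as in \eqref{eq:param}. Indeed, let $\pi_J$ be the product of the smallest allowed values of $N_1,\dots,N_J$. Each of these values can be doubled, so all the powers of two in $[\pi_J,2^J\pi_J]$ occur, and $\pi_{J+1}\le2^J\pi_J$ for $J$ large. Note that $J\le\log_2P$. We write $R=R_{J-1}$.

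We use $q$ trees, where $q=1$ in case (a), and in case (b):
\[
q=1\vee\Big\lfloor\frac s{320P}\wedge\sqrt{p/P}\Big\rfloor.
\]
Then $320qP\le s$. We have $qP\ge cs$ in case (a), and $qP\ge c(s\wedge\sqrt{pY})$ in case (b). In case (b) we also have $R^d\le P$. Hence, in both cases:
\begin{equation}\label{eq:q}
q^2\le1\vee(L/R)^d.
\end{equation}

\medskip\noindent\textbf{Step 2: random trees.} We draw $q$ independent labelled trees. In each of them, $X$ is uniform on $\Theta$ and the root has label $0$. Call a non-empty word \emph{upper} if its first letter has a positive imaginary part. The labels of the upper nodes are independent, and uniform on the ball of radius $R_k$ of $\C^d$ at height $k$. The other labels are defined by conjugation. Let $\cL$ be the set of the $qP/2$ upper leaves of all the trees.

For $\ell\in\cL$, the sum \eqref{eq:zl} contains two independent terms, one uniform on $\Theta$ and one uniform on a ball of radius $R$. By \eqref{eq:q}:
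\begin{equation}\label{eq:density}
\text{the density of $z_\ell$ is at most }CR^{-d}(R\vee L)^{-d}\le Cq^{-2}R^{-2d}.
\end{equation}

Let $g_\ell$ be given by Lemma~\ref{lem:tree}, and let $f_\ell$ be whichever of $\operatorname{Re}g_\ell$ and $\operatorname{Im}g_\ell$ has the larger norm. All real linear combinations of the $f_\ell$ belong to the closure of $\cF_s$. We claim that for any two realizations of the trees, the second one being marked by a prime:
\begin{equation}\label{eq:inner}
\norm{f_\ell}^2\ge\frac1{10},\qquad|\langle f_\ell,f'_{\ell'}\rangle|\le C\Big(e^{-c|z_\ell-z'_{\ell'}|^2}+e^{-c|z_\ell-\overline{z'_{\ell'}}|^2}\Big).
\end{equation}

In the continuous model, $\norm{g_\ell}\ge99/100$. By \eqref{eq:overlap} and the bounds on $\mu_\ell$ and $\mu'_{\ell'}$, we have $|\langle g_\ell,g'_{\ell'}\rangle|\le2\exp(-|\tilde z_\ell-\tilde z'_{\ell'}|^2/12)$. The same holds for $\overline{g'_{\ell'}}$, with the conjugate point. This gives \eqref{eq:inner}.

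In the discrete model, $P\le(6\Delta)^{-d}$, so $\Delta$ is small and $L\ge1/\Delta$ is large. All the points $\tilde z_\ell$ are within distance $3R\le1/(2\Delta)\le L/2$ of $\Theta$. Hence $\norm{\psi_{\tilde z_\ell}}\ge1/2$, while $\norm{\psi_z}\le2$ for all $z$. So $\norm{g_\ell}\ge0.48$, which gives the first bound. By the Poisson formula and the previous computation:
\[
\Big|\Delta^d\sum_{t\in\Delta\Z^d}g_\ell(t)\overline{g'_{\ell'}(t)}\Big|\le2\sum_{n\in\Z^d}e^{-|\tilde z_\ell-\tilde z'_{\ell'}-2\pi\ri n/\Delta|^2/12}\le Ce^{-c|\tilde z_\ell-\tilde z'_{\ell'}|^2},
\]
where we used $|\operatorname{Im}(\tilde z_\ell-\tilde z'_{\ell'})|\le1/\Delta$. Since $|g_\ell(t)|\le Ce^{-|t-\operatorname{Re}\tilde z_\ell|^2/4}$, the points $t$ outside $[-L,2L]^d$ contribute at most $Ce^{-cL^2}$. This term is absorbed, because $|\tilde z_\ell-\tilde z'_{\ell'}|\le CL$. The conjugate is treated in the same way, and \eqref{eq:inner} follows.

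\medskip\noindent\textbf{Step 3: removing crowded leaves.} For $\ell\in\cL$ and $1\le k<J$, let $\mathsf n_k(\ell)$ be the number of $\ell'\in\cL$ with $|z_{\ell'}-z_\ell|\le2R_k$. Set $b_j=P_{j+1}R_j^{-2d}$. As $2d/\gamma\ge2$, we have $b_{j+1}/b_j\le16N_{j+2}/N_j^2\le1/2$ for $B$ large.

At most $P_{k+1}$ leaves share with $\ell$ its ancestor of height $k+1$. For $j>k$, at most $P_{j+1}$ leaves have their last common ancestor with $\ell$ at height $j+1$. The position of such a leaf contains a term which is uniform on a ball of radius $R_j$ and independent of all the other terms of the two positions. So this leaf is counted with probability at most $(2R_k/R_j)^{2d}$. For the other trees we use \eqref{eq:density}. We get:
\[
\E\,\mathsf n_k(\ell)\le P_{k+1}+CR_k^{2d}\Big(\sum_{j=k+1}^{J-1}b_j+b_{J-1}\Big)\le CP_{k+1}.
\]

Call $\ell\in\cL$ \emph{good} if $\mathsf n_k(\ell)\le Ak^2P_{k+1}$ for all $1\le k<J$. By Markov's inequality, a leaf fails to be good with probability at most $C/A$. Let $\alpha'=(1-\alpha)/4$. We fix $A=A(d,\alpha)$ so that at least $qP/4$ leaves are good with probability at least $1-\alpha'$. In every realization:
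\begin{equation}\label{eq:ball}
\text{each ball of radius $R_k$ contains $z_\ell$ for at most $Ak^2P_{k+1}$ good leaves $\ell$.}
\end{equation}
For $k=1$, this bounds the number of good leaves in a unit ball by a constant. Consider the matrix $\mathsf M=(\langle f_\ell,f'_{\ell'}\rangle)$ indexed by the good leaves of any two realizations. By \eqref{eq:inner}, its absolute row and column sums are bounded. Thus $\norm{\mathsf M}_{\rm op}\le C$.

\medskip\noindent\textbf{Step 4: the prior.} Let $(\epsilon_\ell)$ be independent random signs, let $h>0$, and set:
\[
f=h\sum_{\ell\text{ good}}\epsilon_\ell f_\ell.
\]
Condition on the trees, and let $n$ be the number of good leaves. Then $\norm f^2$ has mean at least $h^2n/10$. Its variance is at most $Ch^4n$, by the bound on $\mathsf M$ for two equal realizations. As $P$ is large, Chebyshev's inequality gives:
\begin{equation}\label{eq:energy}
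\P\big(\norm f^2\le h^2qP/80\big)\le2\alpha'.
\end{equation}

Let $f'$ be an independent copy of $f$, and condition on both families of trees. Since $\cosh x\le e^{x^2/2}$, we may replace the two vectors of signs, one after the other, by standard Gaussian vectors. For $h$ below a small constant, this gives:
\[
\E_{\epsilon,\epsilon'}\,e^{\langle f,f'\rangle}\le\det(I-h^4\mathsf M^\top\mathsf M)^{-1/2}\le\exp\big(h^4\norm{\mathsf M}_F^2\big)\le\exp\Big(h^4\sum_{\ell\in\cL}H(z_\ell)\Big),
\]
where, by \eqref{eq:inner}, we can take:
\[
H(z)=C\sum_{\ell'\text{ good}}\Big(e^{-c|z-z'_{\ell'}|^2}+e^{-c|z-\overline{z'_{\ell'}}|^2}\Big).
\]
We now fix the primed trees, so that $H$ is deterministic. We have $\int H\,\rd z\le CqP$. By \eqref{eq:ball}, $H$ is bounded by a constant $H_0$. Also by \eqref{eq:ball}, for $1\le k<J$, the average of $H$ over any ball of radius $R_k$ is at most:
\[
H_k=Ck^2P_{k+1}R_k^{-2d}.
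\]

\medskip\noindent\textbf{Step 5: the exponential moment.} Set $\Xi=\sum_{k=0}^{J-1}P_{k+1}H_k$ and assume that $2h^4\Xi\le1/2$. Let $\cL_1$ be the set of upper leaves of one tree, ordered lexicographically. Since $h^4H\le1$, we have $e^{h^4H}\le1+2h^4H$. Hence:
\[
\E\exp\Big(h^4\sum_{\ell\in\cL_1}H(z_\ell)\Big)\le1+\sum_{r\ge1}(2h^4)^r\,\Sigma_r,\qquad\Sigma_r=\sum_{\ell_1<\dots<\ell_r}\E\prod_{i=1}^rH(z_{\ell_i}).
\]

Let $r\ge2$ and fix $\ell_1<\dots<\ell_{r-1}$. There are at most $P_{k+1}$ leaves $\ell_r>\ell_{r-1}$ whose last common ancestor with $\ell_{r-1}$ has height $k+1$. If $k=0$, we bound $H(z_{\ell_r})$ by $H_0$. If $k\ge1$, let $v$ be the ancestor of $\ell_r$ of height $k$. The leaves below $v$ form an interval which contains $\ell_r$ and not $\ell_{r-1}$. So $u_v$ appears in none of $z_{\ell_1},\dots,z_{\ell_{r-1}}$, and integrating $H(z_{\ell_r})$ with respect to $u_v$ gives at most $H_k$. This proves $\Sigma_r\le\Xi\,\Sigma_{r-1}$.

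By \eqref{eq:density}, we have $\Sigma_1\le CP^2R^{-2d}/q\le C\Xi/q$, where the last bound uses the term $k=J-1$ of $\Xi$. The $q$ trees are independent, so summing the geometric series gives:
\begin{equation}\label{eq:chi}
\E e^{\langle f,f'\rangle}\le(1+Ch^4\Xi/q)^q\le\exp(Ch^4\Xi).
\end{equation}

It remains to bound $\Xi$. By \eqref{eq:param}, $P_{k+1}=N_{k+1}N_kk^2R_k^\gamma\le Ck^8R_k^\gamma$. Therefore:
\[
\Xi\le C\sum_{k=1}^{J-1}k^{18}R_k^{2\gamma-2d}.
\]
In case (a), we have $\gamma=2<d$ and $R_k\ge30^{k-1}$, so $\Xi\le C$; we take $h^2=c$. In case (b), we have $\Xi\le CJ^{19}$; we take $h^2=c/\log^{10}(e+Y)$. For $c$ small enough, \eqref{eq:second}, \eqref{eq:energy} and \eqref{eq:chi} show that every test has risk at least $1-3\alpha'>\alpha$ at $\rho^2=h^2qP/80$. The lower bounds on $qP$ from Step~1 end the proof.
\end{proof}

\end{document}
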